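\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}

\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\title{At most two degrees of freedom:\\ the Stein--Laplace Weibull test as the shape parameter grows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\blfootnote{{\em MSC 2020 subject classifications.} Primary 62G10; Secondary 62E10, 44A60}
\blfootnote{{\em Key words and phrases.} Goodness-of-fit; Weibull distribution; Stein's method; weight function; lower bound; moment problem}

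\begin{abstract}
Ebner, Fischer, Henze and Mayer test for the Weibull family by means of a weighted $L^2$-statistic, and they ask how its weight should be tuned. We determine how much the weight can achieve when the sample size $n$ and the shape parameter $k$ both tend to infinity, with parameters estimated by maximum likelihood. Uniformly over all weights, the statistic reduces to a quadratic form in two fixed components. For nonincreasing weights, only one component remains. We then consider alternatives $X=\lambda\exp(Y/k)$, where the law of $Y$ is fixed and satisfies an exponential moment condition. Each of them has a finite order $m\ge2$. The critical sample size for consistency is $k^{2m-4}$ for nonincreasing weights, and it is $k^{\max(2m-6,0)}$ for the best weight. By solving an extremal moment problem asymptotically, we show that the largest exponent among alternatives at Kolmogorov distance at least $\delta$ from the Weibull family is asymptotic to $(\pi/\e)^2\delta^{-2}\log(1/\delta)$ as $\delta\to0$. For an invariant test, the required sample size does not depend on $k$.
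\end{abstract}

\section{Introduction}\label{sec:intro}

The Weibull law $W(\lambda,k)$ has the distribution function $1-\exp(-(x/\lambda)^k)$, $x>0$, with scale $\lambda>0$ and shape $k>0$. Since \cite{W}, it has been a standard model for the strength of brittle materials. In that field, $k$ is called the Weibull modulus, and it is large whenever the material is of uniform quality. Given independent copies $X_1,\ldots,X_n$ of a positive random variable $X$, one wants to test
\[
H_0:\ X\text{ has the law }W(\lambda,k)\text{ for some }\lambda,k>0 .
\]

This hypothesis is invariant under the maps $x\mapsto cx^p$, where $c,p>0$. Many tests share the invariance, among them those based on the empirical distribution function, see \cite{CSS}, and on the moment generating function of standardized data, see \cite{CQ}. For a general discussion, see \cite{MM}. More recent procedures use Stein's method, see \cite{BAV,EFHM} for the Weibull law and \cite{BEK} for the Pareto law.

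We study the test of Ebner, Fischer, Henze and Mayer \cite{EFHM}, which is not invariant. With the maximum likelihood estimators $\widehat\lambda_n$ and $\widehat k_n$, its statistic is $T_n(w)=\int_0^\infty V_n^2(t)w(t)\dd t$, where
\[
V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\bigg[\frac1{X_j}\bigg(\widehat k_n\Big(\frac{X_j}{\widehat\lambda_n}\Big)^{\widehat k_n}-\widehat k_n+1\bigg)\big(1-\e^{-tX_j}\big)-t\e^{-tX_j}\bigg].
\]
Here, a \emph{weight} is any positive measurable function $w$ with $\int_0^\infty(1+t^4)w(t)\dd t<\infty$. Critical values come from a parametric bootstrap. It is shown in \cite{EFHM} that the test is consistent against each fixed alternative that satisfies certain moment conditions. That paper uses the weights $\e^{-at}$ and $\e^{-at^2}$, and it leaves open how to choose $a>0$ so as to maximize power.

We ask what can be gained for large shapes if the \emph{whole function} $w$ may be chosen freely, even with knowledge of the underlying law. To separate the parameters from the departure from $H_0$, write
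\begin{equation}\label{eq:model}
X=\lambda\exp(Y/k).
\end{equation}
Then $X$ has the law $W(\lambda,k)$ if and only if $Y$ has the Gumbel law $F$ with density $f(y)=\exp(y-\e^y)$. The Stein operator of $F$ is
\[
\A q(y)=(\e^y-1)q(y)-q'(y)=-\frac{(qf)'(y)}{f(y)} .
\]
If $Y$ has the law $G$, we call
\[
s_j=\int\A y^j\dd G=\E\big[Y^j(\e^Y-1)-jY^{j-1}\big],\qquad j=0,1,2,\ldots,
\]
its \emph{Stein moments}. A nondegenerate law $G$ is a \emph{type} if
\begin{equation}\label{eq:type}
s_0=s_1=0\qquad\text{and}\qquad \E\big[\e^{3Y}+\e^{-3\gamma Y}\big]<\infty\ \text{ for some }\gamma\in(0,1/4].
\end{equation}
The first condition is a standardization. It says that $(\lambda,k)$ solves the population likelihood equations. Every nondegenerate $X$ having all positive moments and some negative moment is of the form \eqref{eq:model} for a unique type, and $H_0$ holds if and only if this type is $F$.

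The \emph{order} of a type is the least $j$ with $s_j\ne0$, or $\infty$ if there is none. We write $d(G)$ for the Kolmogorov distance between the law of $X$ and the Weibull family. It does not depend on $\lambda$ or $k$. Our first result shows that the Stein moments characterize the Weibull family, and it gives the asymptotically exact stability of this characterization. The proof is in Appendix \ref{app1}.

\begin{Theorem}\label{thm:stab}
As $m\to\infty$,
\[
\sup\big\{d(G):G\text{ is a type of order at least }m\big\}=(1+o(1))\,\frac{\pi}{2\e}\sqrt{\frac{\log m}{m}} .
\]
Every type other than $F$ has finite order. The largest order $\overline m(\delta)$ of a type with $d(G)\ge\delta$ satisfies
\[
\overline m(\delta)=(1+o(1))\,\frac{\pi^2}{2\e^2}\,\frac{\log(1/\delta)}{\delta^2}\qquad\text{as }\delta\to0 .
\]
\end{Theorem}

The order governs the test as $n,k\to\infty$. We show that every nonincreasing weight asymptotically tests only the equation $s_2=0$. This covers both families of \cite{EFHM}, with any sequence of tuning parameters. A weight concentrated near $t=x_*/\lambda$, where $x_*\approx1.793$ is the positive root of
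\begin{equation}\label{eq:xstar}
\e^x=1+x+x^2,
\end{equation}
can also test $s_3=0$. No weight supplies a third degree of freedom. Against a type of finite order $m\ge4$, the critical sample size is $k^{2m-4}$ for nonincreasing weights and $k^{2m-6}$ for the best weight. Optimizing the weight thus saves exactly two powers of $k$, and Theorem \ref{thm:stab} tells us how many can remain.

\begin{Remark}
The closest earlier work known to us is that of Baringhaus, G\"urtler and Henze \cite{BGH}, see also \cite{H97}. They show that weighted integral statistics approach components of smooth tests when a tuning parameter tends to an end of its range. The Taylor expansion that we use is of the same kind, and it is known in numerical analysis as the flat limit, see \cite{BU}. In \cite{BGH,H97}, the collapse results from an extreme weight and can be avoided by another choice. Here it occurs for all weights at once. Janssen \cite{J} proved that each single test has almost trivial local power outside a finite-dimensional space of alternatives. In our limit, one plane serves for the whole class of tests. Theorem \ref{thm:stab} is a relative of the Chebyshev--Markov--Stieltjes inequalities, see \cite[Section 3.41]{Sz}. These do not apply directly, since the ordinary moments of $G$ are not prescribed.
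\end{Remark}

Section \ref{sec:AT} treats the null distribution, contiguous alternatives and consistency. Section \ref{sec:ex} gives examples, and Section \ref{sec:CO} concludes. The proofs of the theorems are collected in Appendix \ref{sec:P}. We use the same letter for a law and its distribution function. The symbol $|\cdot|$ also denotes the Euclidean norm, and $N=(N_1,N_2)^\top$ is a standard normal vector. Statements about a supremum over all weights refer to outer probability.

\section{Asymptotic Theory}\label{sec:AT}

Throughout this section, $X_j=\lambda_n\exp(Y_j/k_n)$ for $1\le j\le n$, where the $Y_j$ are i.i.d., the scales $\lambda_n>0$ are arbitrary, and
\[
k_n\to\infty\qquad\text{as }n\to\infty .
\]
No relation between $n$ and $k_n$ is assumed unless one is stated.

Let $p_n(w)$ be the bootstrap $p$-value. It is the conditional probability, given the data, that the statistic of a sample of size $n$ from $W(\widehat\lambda_n,\widehat k_n)$ is at least $T_n(w)$. The parameters are re-estimated from that sample, and $w$ is held fixed. The test rejects if $p_n(w)\le\alpha$, where $\alpha\in(0,1)$. For a given sequence of weights, a Monte Carlo approximation with a number of replications tending to infinity changes $p_n$ only by $\oP(1)$.

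\subsection{Estimation and two components}

Put $\widehat\beta_n=\widehat k_n/k_n$ and $\widehat\mu_n=k_n\log(\widehat\lambda_n/\lambda_n)$. The residuals are
\[
\widehat Y_j=\widehat k_n\log(X_j/\widehat\lambda_n)=\widehat\beta_n(Y_j-\widehat\mu_n).
\]
With $S_n(q)=n^{-1/2}\sum_{j=1}^n\A q(\widehat Y_j)$, the likelihood equations read
\begin{equation}\label{eq:ML}
S_n(1)=S_n(y)=0 .
\end{equation}
They have a unique solution unless all observations coincide, and $(\widehat\beta_n,\widehat\mu_n)$ is a function of $Y_1,\ldots,Y_n$ alone. The log-likelihood is strictly concave in $(\beta,\beta\mu)$. Hence, for each type, the classical theory of estimating equations \cite[Section 5.6]{vdV} shows that $\sqrt n(\widehat\beta_n-1,\widehat\mu_n)$ is asymptotically linear and normal. Put
\[
Z_n=(Z_{n,1},Z_{n,2})^\top=\big(S_n(y^2)/2,\ S_n(y^3)/6\big)^\top .
\]
By a Taylor expansion, $Z_n-\sqrt n(s_2/2,s_3/6)^\top$ has a centered normal limit.

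Let $\varphi_0,\ldots,\varphi_3$ be the Gram--Schmidt orthonormalization of $\A1,\A y,\A y^2,\A y^3$ in $L^2(F)$, and define the components
\[
\widehat N_n=\frac1{\sqrt n}\sum_{j=1}^n\big(\varphi_2(\widehat Y_j),\varphi_3(\widehat Y_j)\big)^\top .
\]
By \eqref{eq:ML}, we have $Z_n=J\widehat N_n$ for a fixed invertible lower triangular matrix $J$. For $i=2,3$, integration by parts gives $\int\varphi_i'\dd F=\int\varphi_i\,\A1\dd F=0$ and $\int y\varphi_i'\dd F=\int\varphi_i\,\A y\dd F=0$. Under $H_0$, it follows that
\begin{equation}\label{eq:Nlin}
\widehat N_n=\frac1{\sqrt n}\sum_{j=1}^n\big(\varphi_2(Y_j),\varphi_3(Y_j)\big)^\top+\oP(1)\stackrel{D}{\longrightarrow}N .
\end{equation}

\subsection{Limit distribution under $H_0$}

Define
\[
h(u)=\e^{-u}\big(1-\exp(-\e^u)\big),\qquad a_k(u)=\big(h''(u),\,h'''(u)/k\big)^\top,\qquad u\in\R,
\]
and
\[
\Sigma(w,\lambda,k)=\frac1{k^2}\int_0^\infty J^\top a_k(\log\lambda t)\,a_k(\log\lambda t)^\top J\;t^2w(t)\dd t .
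\]
Let $c_n(w)$ be the trace of $\Sigma(w,\lambda_n,k_n)$, and put $M_n(w)=\Sigma(w,\lambda_n,k_n)/c_n(w)$. This matrix belongs to the compact set $\mathcal M$ of symmetric positive semidefinite $2\times2$ matrices of trace one. For $M\in\mathcal M$ and $z\in\R^2$, write
\[
\Psi(M,z)=\PP\big(N^\top MN\ge z^\top Mz\big).
\]

\begin{Theorem}\label{thm:null}
Let the $Y_j$ have the law $F$.
\begin{enumerate}
\item[(a)] With suprema taken over all weights,
\begin{equation}\label{eq:two}
\sup_w\bigg|\frac{T_n(w)}{c_n(w)}-\widehat N_n^\top M_n(w)\widehat N_n\bigg|=\oP(1),\qquad
\sup_w\big|p_n(w)-\Psi\big(M_n(w),\widehat N_n\big)\big|=\oP(1).
\end{equation}
\item[(b)] For each $M\in\mathcal M$, there are weights $w_n$ with $M_n(w_n)\to M$.
\item[(c)] Uniformly over nonincreasing weights, $M_n(w)\to\operatorname{diag}(1,0)$.
\end{enumerate}
\end{Theorem}

Thus the possible limit laws of $T_n(w_n)/c_n(w_n)$ are exactly those of $\eta N_1^2+(1-\eta)N_2^2$, where $0\le\eta\le1$. For the weights of \cite{EFHM}, the limit is $\chi^2_1$, whatever the tuning parameters. The proof is given in Appendix \ref{app2}.

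\subsection{Behavior under contiguous alternatives}

Now let the $Y_j$ have the density $f(1+g/\sqrt n)$, where $g$ is bounded and measurable with $\int g\dd F=0$. These are the contiguous alternatives of \cite{EFHM}, written on the scale of $Y$. Put
\[
\zeta=(\zeta_1,\zeta_2)^\top=\Big(\int g\varphi_2\dd F,\ \int g\varphi_3\dd F\Big)^\top,
\]
and let $z_\alpha$ be given by $\PP(|N_1|>z_\alpha)=\alpha$. The next result, proved in Appendix \ref{app3}, gives the power envelope of the whole class of tests.

\begin{Theorem}\label{thm:local}
Under these alternatives,
\[
\lim_{n\to\infty}\ \sup_w\ \PP\big(p_n(w)\le\alpha\big)=\PP\big(\big|N_1+|\zeta|\big|>z_\alpha\big).
\]
For each sequence of nonincreasing weights, the power tends to $\PP(|N_1+\zeta_1|>z_\alpha)$.
\end{Theorem}

In particular, no sequence of weights has limiting power above $\alpha$ if $g$ is orthogonal to $\varphi_2$ and $\varphi_3$.

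\subsection{Consistency and critical sample sizes}

Finally, let the $Y_j$ have a fixed type $G\ne F$. Its order $m$ is finite by Theorem \ref{thm:stab}. With $x_*$ from \eqref{eq:xstar}, put
\[
w_n^*(t)=1\big\{|\log(\lambda_nt/x_*)|\le1/k_n\big\}+k_n^{-4}\e^{-\lambda_nt}.
\]
These weights use $\lambda_n$ and $k_n$, but not $G$. They serve to show that the following lower bound is sharp.

\begin{Theorem}\label{thm:size}
Let $G\neq F$ be a type of order $m$.
\begin{enumerate}
\item[(a)] If $m\ge4$ and $n=o(k_n^{2m-6})$, then \eqref{eq:two} holds, and
\begin{equation}\label{eq:blind}
\limsup_{n\to\infty}\ \PP\big(p_n(w)\le\alpha\text{ for some weight }w\big)<1 .
\end{equation}
\item[(b)] If $n/k_n^{2m-6}\to\infty$, then $\PP(p_n(w_n^*)\le\alpha)\to1$. The condition is automatic for $m\le3$.
\item[(c)] If $m\ge3$ and $n=o(k_n^{2m-4})$, then \eqref{eq:blind} holds with $w$ restricted to nonincreasing weights.
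\item[(d)] If $n/k_n^{2m-4}\to\infty$, then $\PP(p_n(w_n)\le\alpha)\to1$ for each sequence of nonincreasing weights $w_n$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{app4}. In \eqref{eq:blind}, the weight may be picked after the data have been seen, with no correction for the selection. The bound therefore applies to every data-driven rule that rejects only if some $p_n(w)$ is at most $\alpha$.

Applying Theorem \ref{thm:size} to the types of order at most $\overline m(\delta)$, and using Theorem \ref{thm:stab}, we obtain the worst case at a given distance.

\begin{Theorem}\label{thm:worst}
Fix $\delta>0$ so small that $\overline m(\delta)\ge4$, and put $\kappa(\delta)=2\overline m(\delta)-6$. If $n/k_n^{\kappa(\delta)}\to\infty$, the test with weights $w_n^*$ is consistent against each type with $d(G)\ge\delta$. If $n/k_n^{\kappa(\delta)}\to0$, then \eqref{eq:blind} holds for some type with $d(G)\ge\delta$. The exponent satisfies
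\[
\kappa(\delta)=(1+o(1))\,\frac{\pi^2}{\e^2}\,\frac{\log(1/\delta)}{\delta^2}\qquad\text{as }\delta\to0 .
\]
\end{Theorem}

\begin{Remark}
The power of an invariant test does not depend on $(\lambda_n,k_n)$. For instance, the Kolmogorov--Smirnov distance to the fitted Weibull law is at least $d(G)-\sup|G_n-G|$, where $G_n$ is the empirical distribution function of the $Y_j$. Its critical value is $O(n^{-1/2})$. Hence $O(\delta^{-2})$ observations suffice for any prescribed power below one, whatever the shape.
\end{Remark}

\section{Examples}\label{sec:ex}

The power in Theorem \ref{thm:size}(a) can tend to the nominal level. Fix $m\ge4$. Choose $g\ne0$ in $L^2(F)$ with $|g|\le1/2$ that is orthogonal to the finitely many functions
\[
1,\qquad \A y^r\ \ (r<m),\qquad \varphi_i\varphi_j,\quad\varphi_i',\quad y\varphi_i'\ \ (i,j\in\{2,3\}).
\]
Then $f(1+g)$ is the density of a type $G\ne F$ of order at least $m$, and the derivation of \eqref{eq:Nlin} remains valid under $G$. If $n=o(k_n^{2m-6})$, then \eqref{eq:two} shows that $p_n(w_n)$ is asymptotically uniform on $(0,1)$ for each nonrandom sequence of weights. So, for every $A>0$, there is a fixed non-Weibull type against which the power tends to $\alpha$ whenever $n\le k_n^A$.

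The carbon fiber strengths analyzed in \cite[Section 4]{EFHM} have coefficients of variation near $0.2$, which corresponds to shapes of about $5$ or $6$. For the four data sets, the reported $p$-values are $0.189$, $0.013$, $0.215$, $0.228$ with the weight $\e^{-5t}$, and $0.180$, $0.019$, $0.219$, $0.218$ with the weight $\e^{-5t^2}$. This agreement is in line with Theorem \ref{thm:null}(c), although our limit theorems give no error bound at such moderate values of $n$ and $k$.

\section{Conclusions and outlook}\label{sec:CO}

As the shape grows, the choice of the weight can add one degree of freedom to the test of \cite{EFHM} and lower its critical sample size by a factor $k^2$. It can do no more. The exponents that remain are finite for each non-Weibull type, but they are unbounded over types. The obstruction is due to the missing invariance. If the statistic is computed from $(X_j/\widehat\lambda_n)^{\widehat k_n}$, in the manner discussed in \cite{MM}, its distribution no longer depends on $\lambda$ or $k$.

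We have not treated small shapes, where the expansion of Appendix \ref{app2} is not available. Moreover, Theorem \ref{thm:worst} keeps the type fixed while $k_n\to\infty$. The critical sample size when $\delta\to0$ and $k\to\infty$ simultaneously remains open.

\appendix
\section{Proofs}\label{sec:P}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem \ref{thm:stab}}\label{app1}

Put $\Omega=2\sqrt{m/\log m}$, fix $\eta\in(0,1/4]$, and let $m$ be large. Note that $\max f=f(0)=1/\e$. In Steps 1--4 we show that
\begin{equation}\label{eq:upper}
\sup_x|G(x)-F(x)|\le(1+o(1))\frac{\pi}{\e\Omega},
\end{equation}
uniformly over types $G$ of order at least $m$. In Steps 5 and 6 we construct such types with $d(G)\ge(1-o(1))\pi/(\e\Omega)$. This gives the first assertion. By \eqref{eq:upper}, a type of infinite order equals $F$, and the formula for $\overline m(\delta)$ follows by inverting the first assertion.

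Let $G$ have order at least $m$, and put $\overline G=1-G$. Let $G^*$ be the law with density $\e^y\overline G(y)$. This is the logarithmic version of the equilibrium transformation used for exponential approximation in \cite{PR}. If $q$ is a polynomial or a smooth function with compact support, Fubini's theorem gives
\begin{equation}\label{eq:equil}
\int\A q\dd G=\int(q+q')\dd(G^*-G).
\end{equation}
The map $q\mapsto q+q'$ is a bijection of the polynomials of degree less than $m$. Hence $G$ and $G^*$ have the same moments of order less than $m$.

We use the Laguerre polynomials $L_j(x)=\sum_{i=0}^j\binom ji(-x)^i/i!$, which form an orthonormal basis of $L^2((0,\infty),\e^{-x}{\rm d}x)$. The following facts are in \cite[Sections 5.1 and 7.21]{Sz}. We have $\int_0^\infty xL_j^2(x)\e^{-x}\dd x=2j+1$. The functions $\ell_j(x)=\e^{-x/2}L_j(x)$ satisfy $|\ell_j|\le1$ on $[0,\infty)$ and
\begin{equation}\label{eq:ode}
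\mathcal D_j\ell_j=0,\qquad\text{where }\mathcal D_jv=(xv')'+\big(j+\tfrac12-\tfrac x4\big)v .
\end{equation}
Finally, the Christoffel--Darboux formula reads
\begin{equation}\label{eq:CD}
\sum_{j<l}L_j(x)L_j(x')=l\,\frac{L_{l-1}(x)L_l(x')-L_l(x)L_{l-1}(x')}{x-x'} .
\end{equation}
Put
\[
l=\lfloor m/2\rfloor-1,\qquad K(x)=\sum_{j=0}^lL_j^2(x)\ge1,\qquad b_0=\log(50\sqrt l),\qquad b=b_0+6 .
\]

\medskip
\noindent\emph{Step 1: Tail bounds.} We claim that
\begin{equation}\label{eq:tails}
\int K(b-y)\dd(G+G^*)(y)\le Cm^4,\qquad \overline G(b-4)+G\big(-2\lceil3\log m\rceil\big)\le\frac Cm .
\end{equation}
For $z>0$, the terms $t_i=\binom jiz^i/i!$ of $L_j(-z)$ satisfy $i^2t_i\le jzt_{i-1}$. By the Cauchy--Schwarz inequality, $\sum it_i\le\sqrt{jz}\sum t_i$. Consequently,
\begin{equation}\label{eq:Kgrowth}
0\le\frac{\rm d}{{\rm d}z}\log K(-z)\le2\sqrt{l/z},\qquad K(z)\le K(-z)\le(l+1)\e^{4\sqrt{lz}} .
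\end{equation}
For $j=l$, $z=1$ and $i=\lfloor\sqrt l/2\rfloor$, we have $t_i\ge(l/i^2)^i\ge4^i$. Thus $K(-1)\ge\e^{\sqrt l}$ for large $m$.

Let $v\in\{b_0,b\}$, and consider the polynomial $P(y)=(y-v)K(v-y)$ of degree $2l+1<m$. Denote its positive and negative parts by $P^\pm$. For $y\ge v+1/100$, \eqref{eq:Kgrowth} gives $P'(y)/P(y)\le100+20\sqrt l\le\e^y/2$. Therefore,
\[
\int P^+\dd G\le P\big(v+\tfrac1{100}\big)\overline G(v)+\int_{v+1/100}^\infty P'\,\overline G\dd y
\le(l+1)\e^{0.4\sqrt l}\,\overline G(v)+\frac12\int P^+\dd G^* .
\]
Moreover, $\int P^-\dd G^*\le\e^v\int_0^\infty xK(x)\e^{-x}\dd x=\e^v(l+1)^2$. Since $\int P\dd G=\int P\dd G^*$, we obtain
\begin{equation}\label{eq:odd}
\int P^-\dd G+\frac12\int P^+\dd G^*\le\e^v(l+1)^2+(l+1)\e^{0.4\sqrt l}\,\overline G(v).
\end{equation}

First take $v=b_0$. Integration over $[b_0+1,b_0+2]$ shows that $\int P^+\dd G^*\ge K(-1)\overline G(b_0+2)$. Hence $\overline G(b-4)\le\e^{-\sqrt l/2}$ for large $m$. Next take $v=b$. The last term in \eqref{eq:odd} is now at most one, and the preceding estimates give
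\begin{equation}\label{eq:absP}
\int|y-b|\,K(b-y)\dd(G+G^*)(y)\le Cm^3 .
\end{equation}
By \eqref{eq:Kgrowth}, $K\le\e^4(l+1)$ on $[-1/l,1/l]$, and the first part of \eqref{eq:tails} follows.

For the left tail, expand $x^j$ in Laguerre polynomials. The Cauchy--Schwarz inequality yields $K(x)\ge x^{2j}/(2j)!$ for $j\le l$. With $j=\lceil3\log m\rceil$, we get $G(-2j)\le Cm^4(2j)!/(2j)^{2j}\le C/m$.

\medskip
\noindent\emph{Step 2: Approximation of oscillating functions.} An \emph{amplitude} is a smooth function, possibly depending on $m$ and on other parameters, whose derivatives of each fixed order $r\ge0$ are uniformly bounded. A quantity is \emph{negligible} if it is uniformly $O(m^{-r})$ for every $r$.

Let $1\le R\le7\log m$ and $\tau^2(b+R)\le(1-\eta)l$. Let $g(x)=a(x)\e^{\ii\tau x}$, where $a$ is an amplitude supported in $[2,b+R]$. We claim that there is a polynomial $p$ of degree less than $l$ with
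\begin{equation}\label{eq:approx}
|g(x)-p(x)|\le\varepsilon_m\sqrt{K(x)}\quad\text{for all }x\in\R,\qquad\varepsilon_m\text{ negligible}.
\end{equation}
The $j$th Laguerre coefficient of $g$ is $g_j=\int A(x)\e^{\ii\tau x}\ell_j(x)\dd x$, where $A(x)=a(x)\e^{-x/2}$ is an amplitude. Let $j\ge l-1$. On $[2,b+R]$, the affine function $\sigma(x)=j+\frac12-\frac x4-\tau^2x$ is at least $\eta j/2$, and $|\sigma'|\le l$. Thus each derivative of $B=A/\sigma$ is $O(1/j)$. We have
\[
\mathcal D_j\big(B\e^{\ii\tau x}\big)=\big(A+xB''+B'+\ii\tau(2xB'+B)\big)\e^{\ii\tau x}.
\]
The operator $\mathcal D_j$ is symmetric. By \eqref{eq:ode}, we may therefore replace $A$ in the integral for $g_j$ by $-xB''-B'-\ii\tau(2xB'+B)$. Since $x=O(\log m)$ and $|\tau|\le\sqrt l$, this function is $j^{-1/3}$ times an amplitude. Iteration gives
\begin{equation}\label{eq:coef}
g_j=O(j^{-r})\quad\text{for every $r$, uniformly in }j\ge l-1 .
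\end{equation}

Take $p=\sum_{j<l}g_jL_j$. For $0\le x\le b+R+1$, we have $|g(x)-p(x)|\le\e^{x/2}\sum_{j\ge l}|g_j|$, which is negligible. For every other $x$, we have $g(x)=0$, and $x'\mapsto a(x')/(x-x')$ is an amplitude, uniformly in $x$. Applying \eqref{eq:coef} to this amplitude and using \eqref{eq:CD}, we bound $|p(x)|$ by a negligible multiple of $|L_{l-1}(x)|+|L_l(x)|$. This proves \eqref{eq:approx}.

Now let $a$ be an amplitude supported in $[1-R,b-3]$, and suppose that
\begin{equation}\label{eq:freq}
\omega^2(b+R)\le4(1-\eta)l .
\end{equation}
Choose an amplitude $\widetilde a$ that is supported in $[-R,b-2]$ and equals one on $[1-R,b-3]$. Then $a(y)\e^{\ii\omega y}$ is the product of $a(y)\e^{\ii\omega y/2}$ and $\widetilde a(y)\e^{\ii\omega y/2}$. Apply \eqref{eq:approx} to both factors in the variable $x=b-y$. The product of the two polynomials has degree less than $m$, and it differs from $a(y)\e^{\ii\omega y}$ by at most a negligible multiple of $K(b-y)$. By \eqref{eq:tails}, the integral $\int a\e^{\ii\omega y}\dd(G^*-G)$ is negligible. The same holds with $a'$ in place of $a$. In view of \eqref{eq:equil},
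\begin{equation}\label{eq:gap}
\int\A\big(a\e^{\ii\omega y}\big)\dd G\quad\text{is negligible.}
\end{equation}
For large $m$, condition \eqref{eq:freq} holds whenever $|\omega|\le\Omega/5$. If $R$ is fixed, it holds whenever $|\omega|\le(1-\eta)\Omega$.

\medskip
\noindent\emph{Step 3: Fourier transforms.} Let $\psi_G$ and $\psi_F$ be the characteristic functions of $G$ and $F$. The Stein equation $\A q_\omega(y)=\e^{\ii\omega y}-\psi_F(\omega)$ has the solution
\[
q_\omega(y)=-\int_0^1\big(\e^{\ii\omega y}v^{\ii\omega}-\psi_F(\omega)\big)\exp\big(\e^y(1-v)\big)\dd v
=\int_1^\infty\big(\e^{\ii\omega y}v^{\ii\omega}-\psi_F(\omega)\big)\exp\big(\e^y(1-v)\big)\dd v .
\]
Use the first expression for $y\le1$ and the second for $y\ge0$. A partition of unity then gives $q_\omega=A_\omega\e^{\ii\omega y}+B_\omega$, where $A_\omega$ and $B_\omega$ are amplitudes, uniformly in $\omega\in\R$.

Let $\chi$ be an amplitude that equals one on $[-2\lceil3\log m\rceil,b-4]$ and vanishes at distance one or more from this interval. Then $\A(\chi q_\omega)=\chi\cdot(\e^{\ii\omega y}-\psi_F(\omega))-\chi'q_\omega$. From \eqref{eq:tails} and \eqref{eq:gap}, we get $|\psi_G(\omega)-\psi_F(\omega)|\le C/m$ for $|\omega|\le\Omega/5$. By \eqref{eq:absP}, this difference is also at most $Cm^3|\omega|$.

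Suppose that $H$ is smooth, that $\int|H'|\dd y\le C$, and that the Fourier transform of $H'$ vanishes outside $[-\Omega/5,\Omega/5]$. Integration by parts and Parseval's formula give
\begin{equation}\label{eq:low}
\Big|\int H\dd(G-F)\Big|\le C\int_{|\omega|\le\Omega/5}\frac{|\psi_G(\omega)-\psi_F(\omega)|}{|\omega|}\dd\omega=O\Big(\frac{\log m}m\Big)=O(\Omega^{-2}).
\end{equation}

For higher frequencies, fix a smooth function $\xi$ with compact support. We have $\A(\xi\e^{\ii\omega y})=(\A\xi-\ii\omega\xi)\e^{\ii\omega y}$. Apply \eqref{eq:gap} to $\xi$ and then to $\A\xi$. As the same argument applies to $F$, we obtain
\begin{equation}\label{eq:high}
\int\xi(y)\e^{\ii\omega y}\dd(G-F)(y)=O(\Omega^{-2}),\qquad\Omega/10\le|\omega|\le(1-\eta)\Omega .
\end{equation}

\medskip
\noindent\emph{Step 4: Smoothing.} We use Beurling's majorant, see \cite{V}. After rescaling, it is an entire function $U$ of exponential type one such that, on the real line,
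\[
0\le U(y)-1\{y\ge0\}\le\frac C{1+y^2},\qquad\int\big(U(y)-1\{y\ge0\}\big)\dd y=\pi .
\]
Its derivative is integrable, with Fourier transform supported in $[-1,1]$. Let $U_1$ be the convolution of $U$ with a Schwartz function whose Fourier transform equals one on $[-1/7,1/7]$ and vanishes outside $[-1/5,1/5]$. Then $U_2=U-U_1$ is $O(1/(1+y^2))$, and its Fourier transform is bounded and supported in $\{1/7\le|\omega|\le1\}$.

Fix $R_0>1$. First let $|x|\le R_0$, and put $\tau=(1-\eta)\Omega$. By \eqref{eq:low}, the integral of $U_1(\pm\tau(y-x))$ with respect to $G-F$ is $O(\Omega^{-2})$. The same is true for $U_2$. Indeed, multiplication by a fixed $\xi$ that equals one on $[-R_0-1,R_0+1]$ changes its integral by $O(\Omega^{-2})$, and then Fourier inversion and \eqref{eq:high} apply. Since $U(\pm\tau(y-x))$ majorize the indicators of the two closed half-lines with endpoint $x$,
\[
|G(x)-F(x)|\le\frac{\pi}{\e(1-\eta)\Omega}+O(\Omega^{-2}),\qquad|x|\le R_0 .
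\]
For $|x|>R_0$, take $\tau=\Omega/5$ and apply \eqref{eq:low} directly to $U(\pm\tau(y-x))$. This gives
\[
|G(x)-F(x)|\le\frac{5\pi}{\Omega}\sup_{|y|\ge R_0-1}f(y)+O(\Omega^{-2}).
\]
Choose $R_0$ so that the supremum is at most $1/(5\e)$. Since $\eta$ is arbitrary, \eqref{eq:upper} follows.

\medskip
\noindent\emph{Step 5: Growth of weighted polynomials.} Let $q$ be a real polynomial of degree less than $m$ with $\int|\A q|\dd F\le1$. We claim that, uniformly in $q$,
\begin{equation}\label{eq:growth}
|(qf)'(z)|\le\exp\big(\Omega|\operatorname{Im}z|+o(\Omega)\big),\qquad z\in\mathbb C,\ |z|\le2 .
\end{equation}
The assumption says that $\int|(qf)'|\dd y\le1$, so $|q|f\le1$ on $\R$. Put $b_1=\frac12\log m-\log\log m$, and note that $\e^{b_1}=o(\Omega)$. The polynomial $Q(\rho)=q(b_1-\rho^2)$ has degree at most $2m$, and $\log|Q(\rho)|\le\e^{b_1}+\rho^2$ for real $\rho$.

With $r=\sqrt{2m}$, consider the following harmonic function on $\mathbb C\setminus[-r,r]$, where the root behaves like $\rho$ at infinity:
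\[
\Phi(\rho)=\operatorname{Re}\Big(\rho^2-\rho\sqrt{\rho^2-r^2}\Big)+r^2\log\frac{|\rho+\sqrt{\rho^2-r^2}|}{r}.
\]
Its boundary values on $[-r,r]$ are $\rho^2$, and $\Phi(\rho)=2m\log|\rho|+O(1)$ at infinity. The maximum principle yields $\log|Q|\le\e^{b_1}+\Phi$. The gradient of $\Phi$ has length $2|\rho-\sqrt{\rho^2-r^2}|\le2r$. Hence
\[
\log|Q(\rho)|\le\e^{b_1}+(\operatorname{Re}\rho)^2+2r|\operatorname{Im}\rho|,\qquad|\operatorname{Re}\rho|\le r .
\]
For $|z|\le3$ and $\rho=\sqrt{b_1-z}$, we have $\operatorname{Re}\rho=(1+o(1))\sqrt{b_1}$ and $2|\operatorname{Im}\rho|=|\operatorname{Im}z|/\operatorname{Re}\rho$. Since $r/\sqrt{b_1}=(1+o(1))\Omega$, the entire function $qf$ satisfies the bound in \eqref{eq:growth} on $|z|\le3$. Cauchy's estimate on discs of radius $1/\Omega$ now gives \eqref{eq:growth}.

\medskip
\noindent\emph{Step 6: Nearly extremal types.} Fix a Fej\'er kernel $D$, that is, a nonnegative trigonometric polynomial with period $2\pi$ and mean one, of so high a degree that $\int_{-\eta}^\eta D(y)\dd y\ge2\pi(1-\eta)$. Put $\omega=(1+2\eta)\Omega$ and
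\[
g_0(y)=(1-\eta)\big(D(\omega y)-1\big)\e^{-\eta\Omega y^2}1\{|y|\le1\}.
\]
For $q$ as in Step 5, the integral $\int g_0\,\A q\dd F$ is a fixed linear combination of finitely many integrals
\[
\int_{-1}^1(qf)'(y)\exp\big(\ii j\omega y-\eta\Omega y^2\big)\dd y,\qquad j\in\mathbb Z\setminus\{0\}.
\]
For $j>0$, move the path of integration to the other three sides of the rectangle $[-1,1]+\ii[0,1]$. At a point $x+\ii s$ of the new path, $s+x^2\ge1$. By \eqref{eq:growth}, the integrand there has modulus at most $\exp(-\eta\Omega(s+x^2)+o(\Omega))$. Negative $j$ are handled by conjugation. By homogeneity, for large $m$,
\[
\Big|\int g_0\,\A q\dd F\Big|\le\e^{-\eta\Omega/2}\int|\A q|\dd F\qquad\text{whenever }\deg q<m .
\]
The Hahn--Banach theorem in $L^1(F)$ provides a real function $g_1$ with $|g_1|\le\e^{-\eta\Omega/2}$ such that $\int(g_0-g_1)\A q\dd F=0$ for all these $q$.

Since $1+g_0\ge\eta$, we may define $G$ by a density proportional to $f(1+g_0-g_1)$. This is a type of order at least $m$. As $\int|g_0-g_1|\dd F\to0$, the normalizing constant tends to one, and $\sup|G-F|\to0$. The interval $I=[-\eta/\omega,\eta/\omega]$ has $G$-measure at least $(1-o(1))(1-\eta)^2\,2\pi/(\e\omega)$.

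Under \eqref{eq:model}, the Weibull laws correspond to the location-scale versions $\widetilde F$ of $F$. Since $2>\pi/\e$, only those with $\sup|G-\widetilde F|\le2/\Omega$ need be considered. Their parameters tend to those of $F$, so their densities are at most one for large $m$. Comparing the measures of $I$, we find
\[
\sup|G-\widetilde F|\ge\frac{(1-\eta)^2\pi/\e-\eta-o(1)}{(1+2\eta)\Omega}.
\]
Since $\eta$ is arbitrary, the proof is complete. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:null}}\label{app2}

Steps 1--3 hold for an arbitrary type $G$ and are used again in Appendix \ref{app4}. We drop the index $n$ from the parameters and their estimators. Let $\nu_w$ be the image of the measure $t^2w(t)\dd t$ under $t\mapsto u=\log(\lambda t)$, and let $\|\cdot\|_w$ be the norm of $L^2(\nu_w)$. Then $k^2c_n(w)$ lies between two constant multiples of $\|a_k\|_w^2$.

\medskip
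\noindent\emph{Step 1: The function $h$.} With $x=\e^u$, differentiation gives
\begin{equation}\label{eq:hder}
h'=\e^{-x}-h,\qquad h''=\frac{1-(1+x+x^2)\e^{-x}}x,\qquad h'''=-h''+(x^2-x)\e^{-x}.
\end{equation}
The function $(\e^x-1-x)/x^2$ increases from $1/2$ to infinity and is less than one at $x=1$. Thus $u_*=\log x_*$ is the only zero of $h''$. Moreover, $x_*>1$, so that $h'''(u_*)>0$.

For each $j\ge1$, the product $\e^{|u|}|h^{(j)}(u)|$ tends to $1/2$ as $u\to-\infty$ and to $1$ as $u\to\infty$. Consequently, for $k\ge1$,
\begin{equation}\label{eq:hbound}
|h^{(j)}(u)|\le C_j\e^{-|u|},\qquad\frac ck\,\e^{-|u|}\le|a_k(u)|\le C\e^{-|u|},\qquad u\in\R .
\end{equation}
There is also a constant $u_j$ such that $|h^{(j)}(u)|\ge\e^{-|u|}/4$ for $|u|\ge u_j$. If $w$ is nonincreasing, the density of $\nu_w$ is $\e^{3u}$ times a nonincreasing function. Then $\nu_w([-u_j,u_j])\le C_j\nu_w([-u_j-1,-u_j])$, and hence
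\begin{equation}\label{eq:mono}
\big\|\e^{-|\cdot|}\big\|_w\le C_j\big\|h^{(j)}\big\|_w\qquad\text{for all nonincreasing $w$ and all $\lambda$.}
\end{equation}

Finally, we show that
\begin{equation}\label{eq:nonzero}
h^{(j)}(u_*)\ne0\qquad\text{for every }j\ge3 .
\end{equation}
By \eqref{eq:hder}, $h^{(j)}=(-1)^jh''+P_j(x)\e^{-x}$, where $P_3=x^2-x$ and $P_{j+1}=(-1)^jP_3+x(P_j'-P_j)$. The polynomial $P_j$ has integer coefficients and degree $j-1$. The Hermite--Lindemann theorem states that $\e^x$ is transcendental for each algebraic $x\ne0$. By \eqref{eq:xstar}, $x_*$ is therefore transcendental, and so $P_j(x_*)\ne0$.

\medskip
\noindent\emph{Step 2: A uniform bound.} With $\gamma$ from \eqref{eq:type}, let $\mathcal Q$ be the class of $C^2$-functions $q$ for which $|q|$, $|q'|$ and $|q''|$ are at most $\e^{\gamma|y|}$. We claim that
\begin{equation}\label{eq:emp}
\sup_{q\in\mathcal Q}\Big|S_n(q)-\sqrt n\int\A q\dd G\Big|=\OP(1).
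\end{equation}
For $q\in\mathcal Q$, we have $|(\A q)'(y)|\le\Delta(y):=2(1+\e^y)\e^{\gamma|y|}$. Hence
\[
\sqrt n\Big|\int\A q\dd(G_n-G)\Big|\le\sqrt n\int\Delta\,|G_n-G|\dd y .
\]
The expectation of the right-hand side is at most $\int\Delta\sqrt{G(1-G)}\dd y$, which is finite by \eqref{eq:type}.

It remains to replace $Y_j$ by $\widehat Y_j$. Uniformly in $j$, we have $|\widehat Y_j-Y_j|\le\OP(n^{-1/2})(1+|Y_j|)$. With probability tending to one, $\Delta$ is at most $C(\e^{2Y_j}+\e^{-2\gamma Y_j})$ between $Y_j$ and $\widehat Y_j$, for all $j$. The mean value theorem and the law of large numbers give \eqref{eq:emp}.

\medskip
\noindent\emph{Step 3: Expansion of the process.} Put $\widehat u=\log(\widehat\lambda t)=u+\widehat\mu/k$. Then $\log(tX_j)=\widehat u+\widehat Y_j/\widehat k$, and the first identity in \eqref{eq:hder} shows that
\[
V_n(t)=t\,\widehat k\,S_n\big(h(\widehat u+\cdot/\widehat k)\big).
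\]
Define $R_n(u)=kV_n(t)/t$, so that $T_n(w)=k^{-2}\|R_n\|_w^2$. Let
\[
r_u(y)=\widehat k^4\bigg(h\Big(\widehat u+\frac y{\widehat k}\Big)-\sum_{j=0}^3\frac{h^{(j)}(\widehat u)}{j!}\Big(\frac y{\widehat k}\Big)^j\bigg).
\]
By \eqref{eq:ML}, $S_n$ annihilates the constant and linear Taylor terms. Thus
\[
R_n(u)=\widehat\beta^{-1}\Big(a_{\widehat k}(\widehat u)^\top Z_n+\widehat k^{-2}S_n(r_u)\Big).
\]

All remainder terms below are uniform in $u\in\R$. If $\widehat k\ge2/\gamma$, Taylor's formula and \eqref{eq:hbound} give $c\,\e^{|\widehat u|}r_u\in\mathcal Q$. By \eqref{eq:emp},
\[
S_n(r_u)=\sqrt n\int\A r_u\dd G+\OP(1)\e^{-|u|}.
\]
For $G=F$, the integral vanishes, and we put $\theta_n=0$ and $m'=4$. If $G$ has finite order $m$, put $m'=\max(m,4)$ and $\theta_n=\sqrt n\,k^{2-m'}$. Continuing the Taylor expansion up to degree $m'$, we get
\[
\int\A r_u\dd G=\widehat k^{4-m'}\Big(\frac{s_{m'}}{m'!}h^{(m')}(\widehat u)+\OP(1/k)\e^{-|u|}\Big).
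\]
Furthermore, $\widehat\beta=1+\oP(1)$, and $h^{(j)}(\widehat u)=h^{(j)}(u)+\oP(1)\e^{-|u|}/k$ for $j\ge2$. Together with \eqref{eq:hbound}, this yields
\begin{equation}\label{eq:exp}
R_n(u)=a_k(u)^\top Z_n+\theta_n\frac{s_{m'}}{m'!}h^{(m')}(u)
+\oP(1)\Big[(1+|Z_{n,1}|)\,|a_k(u)|+\Big(\frac{|Z_{n,2}|}k+\theta_n\Big)\e^{-|u|}\Big].
\end{equation}
In the same way, $a_{\widehat k}(\widehat u)=a_k(u)+\oP(1)|a_k(u)|$. Hence, uniformly in $w$,
\begin{equation}\label{eq:Sigmahat}
\Sigma(w,\widehat\lambda,\widehat k)=c_n(w)\big(M_n(w)+\oP(1)\big).
\end{equation}

\medskip
\noindent\emph{Step 4: Part (a).} If $Z_n$ is tight and $k\theta_n\to0$, then \eqref{eq:hbound} and \eqref{eq:exp} give
\begin{equation}\label{eq:rank2}
R_n(u)=a_k(u)^\top J\widehat N_n+\oP(1)|a_k(u)| .
\end{equation}
This applies to $G=F$. Squaring and integrating proves the first half of \eqref{eq:two}.

For each $M\in\mathcal M$, the law of $N^\top MN$ is continuous. Hence $(M,x)\mapsto\PP(N^\top MN\ge x)$ is uniformly continuous on $\mathcal M\times\R$. By \eqref{eq:Nlin} and a subsequence argument in $\mathcal M$, we have under $H_0$
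\[
\sup_{w,x}\big|\PP\big(T_n(w)\ge x\big)-\PP\big(N^\top\Sigma(w,\lambda,k)N\ge x\big)\big|\to0 .
\]
This holds for all sequences $\lambda_n$ and $k_n\to\infty$. It thus holds uniformly in $\lambda$ as $\min(n,k)\to\infty$, and we may insert $(\widehat\lambda,\widehat k)$. By \eqref{eq:Sigmahat}, for data of any type,
\begin{equation}\label{eq:boot}
\sup_w\Big|p_n(w)-\PP\big(N^\top M_n(w)N\ge x\big)\big|_{x=T_n(w)/c_n(w)}\Big|=\oP(1).
\end{equation}
The second half of \eqref{eq:two} follows.

\medskip
\noindent\emph{Step 5: Parts (b) and (c).} Uniformly for $s$ in a bounded set,
\begin{equation}\label{eq:window}
k\,a_k(u_*+s/k)\to h'''(u_*)\,(s,1)^\top .
\end{equation}
The lines spanned by $J^\top(s,1)^\top$, $s\in\R$, are dense among the lines through the origin. Every $M\in\mathcal M$ is a convex combination of two orthogonal projections onto lines. For fixed $n$, the integrand defining $\Sigma$, without the factor $w$, is bounded and continuous in $t$. So positive weights can approximate any measure that is carried by two points. A diagonal argument gives (b).

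For nonincreasing $w$, \eqref{eq:hbound} and \eqref{eq:mono} give $\|h'''/k\|_w\le C\|h''\|_w/k$. Since $J^\top(1,0)^\top$ is a multiple of $(1,0)^\top$, part (c) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:local}}\label{app3}

The joint laws of the $Y_j$ are contiguous to those under $H_0$. Therefore, \eqref{eq:two} and the linear representation in \eqref{eq:Nlin} remain valid, and $\widehat N_n\stackrel{D}{\longrightarrow}N+\zeta$ by Le Cam's third lemma. Along any subsequence with $M_n(w_n)\to M$, the power tends to $\PP(\Psi(M,N+\zeta)\le\alpha)$. By compactness and Theorem \ref{thm:null}(b), the supremum of the power over $w$ tends to the supremum of this probability over $M\in\mathcal M$.

The set $\{z:\Psi(M,z)\le\alpha\}$ is symmetric about the origin and has standard normal measure $\alpha$. Its probability under the law of $N+\zeta$ thus equals its probability under the equal mixture of the laws of $N+\zeta$ and $N-\zeta$. The likelihood ratio of this mixture to the law of $N$ is proportional to $\cosh(\zeta^\top z)$. If $\zeta\ne0$, the Neyman--Pearson lemma shows that $M=\zeta\zeta^\top/|\zeta|^2$ is optimal, which gives the stated limit. If $\zeta=0$, every $M$ gives $\alpha$. The last assertion follows from Theorem \ref{thm:null}(c). \hfill$\square$

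\subsection{Proof of Theorem \ref{thm:size}}\label{app4}

(a) Since $s_2=s_3=0$, the vector $\widehat N_n$ has a centered normal limit, possibly degenerate. Also, $k\theta_n=\sqrt n\,k^{3-m}\to0$. Hence \eqref{eq:rank2} holds, and with \eqref{eq:boot} it gives \eqref{eq:two}.

The larger eigenvalue of each $M\in\mathcal M$ lies in $[1/2,1]$, so that $\Psi(M,z)\ge\PP(N_1^2\ge2|z|^2)$. Choose $\varrho>0$ such that this bound exceeds $(1+\alpha)/2$ for $|z|<\varrho$. The event $\{|\widehat N_n|<\varrho\}$ has positive limiting probability. On this event, apart from a set whose probability tends to zero, no weight leads to rejection. This proves \eqref{eq:blind}.

\medskip
(b) By \eqref{eq:boot}, it suffices to show that $T_n(w_n^*)/c_n(w_n^*)\to\infty$ in probability. A constant factor in the weight does not affect this ratio. Up to such a factor, $\nu_{w_n^*}$ has the density
\[
\e^{3u}\big(1\{|u-u_*|\le1/k\}+k^{-4}\exp(-\e^u)\big).
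\]
By \eqref{eq:hbound} and \eqref{eq:window}, the integral of $|a_k|^2$ against this density is $O(k^{-3})$. Hence
\[
\frac{T_n(w_n^*)}{c_n(w_n^*)}\ge c\int_{-1}^1\big(kR_n(u_*+s/k)\big)^2\dd s .
\]
If $m\ge4$, then $Z_n$ is tight and $k\theta_n\to\infty$. By \eqref{eq:exp}, uniformly for $|s|\le1$,
\[
kR_n(u_*+s/k)=k\theta_n\Big(\frac{s_m}{m!}h^{(m)}(u_*)+\oP(1)\Big).
\]
The leading coefficient is nonzero by \eqref{eq:nonzero}. If $m\le3$, then $\theta_n=\sqrt n/k^2$, and \eqref{eq:exp} and \eqref{eq:window} give
\[
kR_n(u_*+s/k)=\sqrt n\Big(h'''(u_*)\Big(\frac{s_2}2\,s+\frac{s_3}6\Big)+\oP(1)\Big),
\]
where $(s_2,s_3)\ne(0,0)$. In both cases, the integral tends to infinity in probability.

\medskip
(c) Here $Z_{n,1}$ has a centered normal limit, $Z_{n,2}/k=\oP(1)$ and $\theta_n\to0$. Thus \eqref{eq:exp} reduces to $R_n(u)=h''(u)Z_{n,1}+\oP(1)\e^{-|u|}$. By \eqref{eq:mono}, uniformly over nonincreasing weights, $T_n(w)/c_n(w)$ differs by $\oP(1)$ from the square of the first coordinate of $\widehat N_n$. We conclude from \eqref{eq:boot} as in (a).

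\medskip
(d) In each of the cases $m=2$, $m=3$ and $m\ge4$, expansion \eqref{eq:exp} gives
\[
R_n(u)=\sqrt n\,k^{2-m}\Big(\frac{s_m}{m!}h^{(m)}(u)+\oP(1)\e^{-|u|}\Big).
\]
By \eqref{eq:hbound} and \eqref{eq:mono}, we have $T_n(w_n)/c_n(w_n)\ge c\,nk^{4-2m}$ with probability tending to one. This bound tends to infinity, and \eqref{eq:boot} completes the proof. \hfill$\square$

\end{document}
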